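# Sparse Routing of Diffusion Experts Is at Worst Best-of-$N/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model can be trained as $N$ independent experts on separate shards of the data and recombined by a router. The combination is exact when all experts are evaluated. In practice only the $k$ most probable ones are, and the law of the resulting samples has been unknown. We determine its worst case. For the reverse SDE, an event of data probability $u$ receives probability between $u^{N/k}$ and $1-(1-u)^{N/k}$, in any dimension and for any compactly supported experts. These are the bounds for selecting one of $N/k$ independent data points. They cannot be improved: on evenly sharded orthogonal data, the length of the output converges in law to that of the longest of $N/k$ draws. For the probability flow ODE, the output density is still at most $N/k$ times the data density, but a fraction approaching $1-k/N$ of a Gaussian mixture can be missed entirely. We extend the analysis to intermediate noise levels in the sampler, low-temperature routers and learned experts.

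## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by following the score of a noised data distribution from high noise to low noise. One way to distribute their training is to use a mixture of experts. In *decentralized diffusion models* (McAllister et al., 2025; Jiang et al., 2025), the data are split into $N$ shards and a separate model is trained on each. A router estimates the posterior probability $h_i$ that a noisy point came from shard $i$. The score of the whole data set is the $h$-weighted average of the expert scores, so the full ensemble is exact.

The full ensemble costs $N$ network evaluations per step. Deployed samplers instead use *top-$k$ routing*: at every step they keep the $k$ experts with the largest $h_i$, usually one or two, and renormalize their weights. This is a large change. For balanced shards the router is nearly uniform at high noise, so a fraction $1-k/N$ of the weight is discarded. The drift also becomes discontinuous, and the active experts depend on a trajectory that they themselves have steered.

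It has remained open what such a sampler generates. Can it leave the support of the data? Can it lose part of the data? Does its error grow with the dimension, or with the number of switches between experts? We answer these questions with matching upper and lower bounds.

### 1.1 Related Works

McAllister et al. (2025) show that the full ensemble is exact and compare sparse variants experimentally. Villagra et al. (2026) give evidence that sparse routing works by keeping each expert close to its own training data. Statistical analyses of top-$k$ mixtures of experts, such as Nguyen et al. (2026), concern estimation rather than iterated sampling. We know of no earlier guarantee for the output law of a top-$k$ diffusion sampler on general data.

The closest theory is in sequence prediction, where top-1 routing is the MDL predictor. Poland and Hutter (2004) study the maximum of the weighted likelihoods on a finite alphabet. They bound the cumulative squared prediction error by a constant times the inverse prior weight of the truth, and show that this order is sharp. Li et al. (2026) consider approximate maximizers. Our function $M_s$ below generalizes that maximum. Our main lower bound has no counterpart in their setting, where a top-1 predictor can give a possible token probability zero.

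For diffusions, existing results concern guidance toward a fixed class (Li and Jiao, 2025; Azangulov et al., 2025; Cao et al., 2026) or combinations of scores with fixed coefficients (Liu and Zuazua, 2026). Azangulov et al. (2025) apply Itô's formula to the log-posterior of one class and identify an exponential martingale. Lemma 3 does this for a convex function of all the posteriors. Skreta et al. (2025) compute the Fokker–Planck residual of products and powers of densities in order to reweight samples. Lemma 1 uses the sign of such a residual.

Several other tools are classical. Theorem 4 uses the martingales of Azéma and Yor (1979), under a martingale form of the reverse Hölder condition $RH_\infty$ (Cruz-Uribe and Neugebauer, 1995). Our treatment of the discontinuous ODE follows Bouchut et al. (2005). Theorem 8 uses a stability estimate of the kind in Barlow and Protter (1990), near the collapse transition described by Biroli et al. (2024).

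### 1.2 Our Contributions

First, we show that top-$k$ routing multiplies the probability of any event by at most $N/k$, for deterministic and stochastic samplers alike. Its total variation error is at most the router's top-$k$ classification error at the noise level where sparse routing starts (Theorem 2).

Second, we show that for the reverse SDE every $f$-divergence between the output and the data is at most that of best-of-$N/k$ selection (Theorem 4). A single family of data sets attains these bounds in the limit, for all $k$ at once (Theorem 8).

Finally, we show that noise in the sampler is what protects coverage. With any positive amount of noise, no event of positive probability is lost (Corollary 5). Without noise, a fraction arbitrarily close to $1-k/N$ of the data can be lost, and never more than $1-k/N$ (Theorem 9).

## 2 Background

### 2.1 Diffusion Samplers

Let $\mu_1,\dots,\mu_N$ be probability measures supported in a ball $B(0,R)\subset\mathbb R^d$, with positive weights $\pi_i$ summing to one. The measures may overlap and may be singular. Draw $I\sim\pi$ and $X_0\sim\mu_I$, and let $X_s=X_0+W_s$ for a standard Brownian motion $W$.

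We write $p_s$ for the law of $X_s$ and, when $s>0$, for its density. Then $p_s=\sum_iq_{i,s}$, where $q_{i,s}$ is $\pi_i$ times the density of $X_s$ given $I=i$. Tweedie's formula gives

$$\nabla\log q_{i,s}(x)=\frac{\mathbb E[X_0\mid X_s=x,I=i]-x}{s}.\tag{1}$$

Hence two convex combinations of expert scores differ by at most $2R/s$.

Given a vector field $v_s$, a starting level $T$ and a parameter $\lambda\ge0$, the sampler is

$$dY_t=\frac{1+\lambda}{2}\,v_{T-t}(Y_t)\,dt+\sqrt\lambda\,dB_t,\qquad Y_0\sim p_T.\tag{2}$$

If $v_s=\nabla\log p_s$, then $Y_{T-s}\sim p_s$ for every $\lambda$. The case $\lambda=0$ is the probability flow ODE. The case $\lambda=1$ is the reverse SDE, whose solution has the law of $(X_{T-t})_t$ (Anderson, 1982).

Ornstein–Uhlenbeck and flow matching schedules reduce to (2) by rescaling space and time, which does not affect routing. Starting from $\mathcal N(0,T\,\mathrm{Id})$ instead of $p_T$ changes the output by at most $R/(2\sqrt T)$ in total variation.

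### 2.2 Sparse Routing

The router is $h_{i,s}=q_{i,s}/p_s$, and $\nabla\log p_s=\sum_ih_{i,s}\nabla\log q_{i,s}$. Let $S$ index the $k$ largest entries of $h$. Routing with inverse temperature $\beta\ge1$ uses

$$v_s=\sum_iw_i\nabla\log q_{i,s},\qquad w_i=\frac{h_i^\beta\,\mathbf 1\{i\in S\}}{\sum_{j\in S}h_j^\beta}.\tag{3}$$

By *top-$k$ routing* we mean the case $\beta=1$.

Our upper bounds hold for a larger class of rules. For a compact set $\mathcal A\subset[0,1]^N$, define

$$\Psi(h)=\max_{a\in\mathcal A}\langle a,h\rangle,\qquad \frac1n=\min\Big\{\Psi(h):h\ge0,\ \sum_ih_i=1\Big\},$$

and assume $n<\infty$. The routing weights are $w_i=a_ih_i/\Psi(h)$, where $a$ is a measurably chosen maximizer. Rule (3) arises when $\mathcal A$ consists of the nonnegative $k$-sparse vectors in the unit ball of $\ell_{\beta/(\beta-1)}$. In that case

$$\Psi(h)=\Big(\sum_{i\in S}h_i^\beta\Big)^{1/\beta},\qquad n=\frac{N}{k^{1/\beta}}.$$

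In particular, $n=N/k$ for top-$k$ routing.

We write $\rho_s$ for the law of $Y_{T-s}$ under the routed sampler. For $\lambda>0$, equation (2) has a unique weak solution on $[0,T)$, by (1) and Girsanov's theorem. For $\lambda=0$ we interpret (2) in Filippov's sense, and our results hold for every measurable choice of solution.

### 2.3 Best-of-$n$ Selection

Suppose that one of $n$ independent draws from $p$ is selected by an arbitrary rule. The law $\rho$ of the selected point satisfies

$$p(A)^n\le\rho(A)\le1-(1-p(A))^n.$$

If the rule maximizes a reward without ties, then $d\rho/dp$ is distributed under $p$ as $nU^{n-1}$, with $U$ uniform on $[0,1]$. This gives the familiar KL cost $\log n-1+1/n$ (Beirami et al., 2024). These expressions make sense for every real $n\ge1$.

## 3 Theoretical Results for Sparse Routing

This section gives an upper bound on the output density for all samplers, followed by two-sided bounds for the reverse SDE. We outline the arguments here and give the full proofs in Appendix A.

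### 3.1 A Density Bound for All Samplers

Define

$$H_s(x)=\Psi(h_s(x))\in[1/n,1],\qquad M_s=H_s\,p_s=\Psi(q_{1,s},\dots,q_{N,s}),\qquad \bar H_s=\int M_s.$$

For top-$k$ routing, $H_s$ is the posterior mass of the active experts. Thus $1-\bar H_s$ is the probability that the true shard is not among the router's top $k$ at noise level $s$.

The routed field is the score of $M_s$. Each $q_{i,s}$ solves the heat equation, so for smooth convex $\Psi$,

$$\Big(\frac12\Delta-\partial_s\Big)M_s=\frac12\sum_{i,j}\partial_{ij}\Psi\;\nabla q_{i,s}\cdot\nabla q_{j,s}\ \ge\ 0.\tag{4}$$

This makes $M$ a supersolution of the Fokker–Planck equation of (2), whatever the value of $\lambda$. A smoothing argument then gives our main technical lemma.

**Lemma 1.** *Let $0<s\le T$.*

*(i) The function $\phi_s(x)=\log M_s(x)+\|x\|^2/(2s)$ is convex, and $v_s(x)+x/s\in\partial\phi_s(x)$. In particular, $v_s=\nabla\log M_s$ almost everywhere.*

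*(ii) For every $\lambda\ge0$ and every Borel set $A$, the routed sampler satisfies*

$$\mathbb E\big[H_T(Y_0)\,\mathbf 1\{Y_{T-s}\in A\}\big]\le\int_AM_s.$$

**Theorem 2.** *For every $\lambda\ge0$, the limit $Y_T=\lim_{t\to T}Y_t$ exists almost surely. For every $s\in[0,T]$,*

$$\rho_s\le n\,p_s\qquad\text{and}\qquad \mathrm{TV}(\rho_s,p_s)\le1-\bar H_T.$$

In particular, the output lies in the support of the data almost surely. Since $T$ is arbitrary, the theorem also covers a sampler that uses all experts above level $T$ and only the top $k$ below it. Its error is at most the router's top-$k$ error at that one level, however often the active experts change afterwards.

### 3.2 Comparison with Best-of-$n$

Theorem 2 does not prevent the sampler from ignoring part of the data. To rule this out, take $\lambda=1$. Let $\mathbb P$ and $\mathbb Q$ be the path laws of the exact and routed samplers, and let $B$ be the driving Brownian motion under $\mathbb P$. The likelihood ratio up to time $t<T$ is

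$$Z_t=\exp\Big(\int_0^t\theta_r\cdot dB_r-\frac12\int_0^t\|\theta_r\|^2dr\Big),\qquad\theta_t=\nabla\log H_{T-t}(Y_t).$$

Under $\mathbb P$ the router's output is a martingale, so $K_t:=H_{T-t}(Y_t)$ is a submartingale. The process $Z$ is its multiplicative martingale part.

**Lemma 3.** *There is a continuous nondecreasing process $\Lambda$ with $\Lambda_0=0$ such that $Z_t=(K_t/K_0)e^{-\Lambda_t}$. Consequently,*

$$Z_t\le n\min_{r\le t}Z_r\qquad\text{for all }t<T.\tag{5}$$

Among continuous martingales that start at one and satisfy (5), the most dispersed is the one that runs until equality holds. Its terminal law is that of $nU^{n-1}$. Writing $D_f(\rho\|p)=\int f(d\rho/dp)\,dp$, we arrive at our main theorem.

**Theorem 4.** *Let $\lambda=1$ and $s\in[0,T]$. For every continuous convex $f:[0,n]\to\mathbb R$,*

$$D_f(\rho_s\|p_s)\le\mathbb Ef(nU^{n-1}).$$

*Moreover, for every Borel set $A$,*

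$$p_s(A)^n\le\rho_s(A)\le1-(1-p_s(A))^n.$$

**Corollary 5.** *Let $n>1$ and $s\in[0,T]$. For $\lambda=1$,*

$$\mathrm{KL}(\rho_s\|p_s)\le\log n-1+\frac1n,\qquad \mathrm{TV}(\rho_s,p_s)\le(n-1)\,n^{-n/(n-1)}.$$

*For every $\lambda>0$, with $c_\lambda=(1+\lambda)^2/(4\lambda)$,*

$$\mathrm{KL}(p_s\|\rho_s)\le c_\lambda\,(n-1-\log n).$$

*In particular, $\rho_0$ and $p_0$ have the same null sets whenever $\lambda>0$.*

**Remark 6.** Artstein (1983) showed that a point with law $\rho$ can be coupled to lie in a random nonempty compact set $\Xi$ if and only if $\rho(A)\ge\Pr(\Xi\subseteq A)$ for all Borel $A$. By Theorem 4, the output of the routed SDE can therefore be realized as one of $\lceil n\rceil$ independent draws from the data.

### 3.3 Learned Experts and Routers

An expert is trained only on its own shard and may be inaccurate elsewhere. Lemma 1 gives $w_i\rho_s\le n\,q_{i,s}$. Up to the factor $n$, the sampler therefore queries each expert only on that expert's training distribution.

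Let $\hat v_{i,r}$ be measurable estimates of the expert scores whose denoisers $x+r\hat v_{i,r}(x)$ are bounded. Fix a stopping level $s>0$ and define the in-distribution error

$$\varepsilon^2=\int_s^T\sum_i\int q_{i,r}\,\|\hat v_{i,r}-\nabla\log q_{i,r}\|^2\,dx\,dr.$$

**Proposition 7.** *Let $\lambda>0$, and let $\hat\rho_s$ be the law obtained with the learned experts.*

*(i) With the exact router, $\mathrm{KL}(\rho_s\|\hat\rho_s)\le c_\lambda n\varepsilon^2/2$.*

*(ii) For top-1 routing, suppose that the learned router always selects an expert $\hat\imath$ with $h_{\hat\imath}\ge e^{-\eta}\max_ih_i$. Then $\mathrm{KL}(\rho_s\|\hat\rho_s)\le c_\lambda N(e^\eta\varepsilon^2+2N\eta)$.*

## 4 Worst-Case Distributions

### 4.1 Stochastic Sampling

We now show that Theorem 4 is attained when the shards are statistically alike. Fix lengths $r_1>\dots>r_J>0$. Take $D=NJm$ mutually orthogonal vectors and split them into $N$ shards, each containing $m$ vectors of each length. Let $\mu_i$ be uniform on shard $i$, and let $\pi_i=1/N$.

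For large $m$, the posterior over data points consists of a background spread evenly over the shards and at most one prominent candidate. Longer vectors become candidates earlier. As soon as a candidate appears, its shard is activated, and it competes with only a fraction $k/N$ of the background. Candidates therefore win at $N/k$ times the correct rate.

For rule (3), define

$$\psi(z)=\Psi\Big((1-z)e_1+\frac zN\mathbf 1\Big),\qquad\gamma=\frac{n^2}{\int_0^1\psi(z)^{-2}\,dz}.$$

**Theorem 8.** *Let $\lambda=1$, and fix $N,k,\beta,T$ and the lengths. For $1\le j<J$ and $A=\{x:\|x\|<r_j\}$, we have $p_0(A)=1-j/J$ and*

$$\lim_{m\to\infty}\rho_0(A)=(1-j/J)^\gamma.$$

*For top-$k$ routing $\gamma=N/k$. For every $\beta\ge1$ we have $n/2<\gamma\le n$.*

For top-$k$ routing, the length of the output thus has the best-of-$N/k$ law in the limit. Apply data processing to the length, let $m\to\infty$, and then let $J\to\infty$. The likelihood ratio of the lengths converges in law to $nU^{n-1}$, so Fatou's lemma shows that every bound in Theorem 4 and Corollary 5 is optimal for $\lambda=\beta=1$.

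### 4.2 Deterministic Sampling

Let $\mu_i=\delta_{e_i}$ in $\mathbb R^N$ and $\pi_i=1/N$. Stopping at a small level $s$ is the same as sampling from the well-separated Gaussian experts $\mathcal N(e_i,s\,\mathrm{Id})$.

**Theorem 9.** *Consider top-$k$ routing for this mixture.*

*(i) For $\lambda=0$ there are sets $A_s$ with $\rho_s(A_s)=1$ and $p_s(A_s)\to\bar H_T$ as $s\to0$. Moreover, $\bar H_T\to k/N$ as $T\to\infty$.*

*(ii) For $\lambda=1$, $\mathrm{TV}(\rho_s,p_s)\to0$ as $s\to0$.*

Both bounds in Theorem 2 are therefore optimal for the top-$k$ ODE. By symmetry, the ODE gives each cluster its correct weight. Within each cluster, however, it reaches only a fraction close to $k/N$ of the mass. The initial noise determines both the active experts and the position within the cluster, whereas the SDE forgets that noise.

## 5 Limitations and Future Work

Our results are in continuous time and do not include discretization error. We identify the exact worst case for top-$k$ routing when $\lambda\in\{0,1\}$. For other $\lambda$ we prove only upper bounds, and for $\beta>1$ we determine the worst-case exponent only within a factor of two. Threshold and nucleus routing are outside the class that we study.

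Proposition 7 treats router error only for $k=1$, and only under a pointwise assumption. Also, with exact components one can avoid all distortion by drawing a single expert from the router and keeping it. Our results bound the cost of greedy routing, but they do not explain why it can improve perceptual scores for trained networks.

## 6 Conclusion

The ratio $N/k$ governs the worst-case effect of sparse routing, independently of the dimension and geometry of the data. No sampler in the family (2) amplifies an event by more than this ratio. The reverse SDE distorts the data at most as much as selection among $N/k$ draws, while the ODE can discard all but a fraction close to $k/N$. Both limits are approached on simple distributions.

## A DEFERRED PROOFS

### A.1 Proof of Lemma 1, Section 3

**Part (i).** For nonzero $a\in\mathcal A$, the function $e^{\|x\|^2/(2s)}\sum_ia_iq_{i,s}(x)$ is a positive mixture of exponentials of linear functions. Its logarithm is therefore convex, and $\phi_s$ is the supremum of these logarithms. The one corresponding to the maximizer chosen at $x$ touches $\phi_s$ from below at $x$, where its gradient is $v_s(x)+x/s$.

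**Smoothing.** Let $\xi$ have a smooth density supported in $[-1,0]^N$, and set

$$\Psi^\epsilon(h)=\mathbb E\,\Psi(h_1e^{\epsilon\xi_1},\dots,h_Ne^{\epsilon\xi_N}).$$

This function is convex, nondecreasing, homogeneous of degree one and smooth on $(0,\infty)^N$. It satisfies $e^{-\epsilon}\Psi\le\Psi^\epsilon\le\Psi$. Define $H^\epsilon$, $M^\epsilon$, $\phi^\epsilon$ from it, and put $v^\epsilon=\nabla\log M^\epsilon$. We record three facts.

- By Euler's identity, $v^\epsilon$ is a convex combination of expert scores.
- Mixtures of log-convex functions are log-convex, so $\phi_s^\epsilon$ is convex. Since $|\phi^\epsilon_s-\phi_s|\le\epsilon$, we have $v_s^\epsilon\to v_s$ almost everywhere.
- All spatial derivatives of $\phi_r^\epsilon$ of positive order are bounded, uniformly in $r\in[s,T]$.

For the last fact, note that $\ell\mapsto\Psi^\epsilon(e^{\ell_1},\dots,e^{\ell_N})$ is a convolution whose derivatives are bounded by constant multiples of itself. The derivatives of $\ell_i=\log q_{i,r}+\|x\|^2/(2r)$ are posterior cumulants of the bounded vector $X_0/r$. The chain rule gives the claim.

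**Part (ii) for the smoothed field.** Let $Y^\epsilon$ solve (2) with field $v^\epsilon$ and generator $\mathcal L_t$. For a nonnegative $\chi\in C_c^\infty$, put $\chi_t(x)=\mathbb E[\chi(Y^\epsilon_{T-s})\mid Y^\epsilon_t=x]$. By the third fact, $\chi_t$ has bounded first and second spatial derivatives and solves $\partial_t\chi_t=-\mathcal L_t\chi_t$. The function $M^\epsilon$ and its derivatives have Gaussian tails, so we may integrate by parts. Since

$$\mathcal L_t^*M^\epsilon=-\frac{1+\lambda}2\Delta M^\epsilon+\frac\lambda2\Delta M^\epsilon=-\frac12\Delta M^\epsilon,$$

inequality (4) gives

$$\frac d{dt}\int M^\epsilon_{T-t}\,\chi_t=\int\chi_t\,\Big(\frac12\Delta-\partial_r\Big)M^\epsilon_r\Big|_{r=T-t}\ge0.$$

Therefore

$$\mathbb E\big[H^\epsilon_T(Y^\epsilon_0)\,\chi(Y^\epsilon_{T-s})\big]\le\int M_s^\epsilon\,\chi.\tag{6}$$

**The limit for $\lambda>0$.** On $[0,T-s]$, the KL divergence of the law of $Y$ from that of $Y^\epsilon$ equals

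$$\frac{c_\lambda}2\int_s^T\!\!\int\|v_r-v_r^\epsilon\|^2\,d\rho_r\,dr.$$

Each $\rho_r$ has a density by Girsanov's theorem, so this tends to zero by bounded convergence. Passing to the limit in (6) proves (ii).

**The limit for $\lambda=0$.** By (i), a Filippov solution satisfies $2\dot Y_t+Y_t/(T-t)\in\partial\phi_{T-t}(Y_t)$ for almost every $t$. If two convex functions differ by at most $\epsilon$, then their respective subgradients $\zeta$ at $y$ and $\zeta'$ at $y'$ satisfy $\langle\zeta-\zeta',y-y'\rangle\ge-2\epsilon$.

Let $Y$ and $Y'$ be solutions with smoothing parameters in $[0,\epsilon]$, where zero means no smoothing. On $[0,T-s]$ they satisfy

$$\frac d{dt}\|Y_t-Y_t'\|^2\ge-2\epsilon-\frac{\|Y_t-Y'_t\|^2}{s}.$$

Gronwall's inequality, run backward in time, yields

$$\|Y_0-Y_0'\|^2\le e^{T/s}\big(\|Y_{T-s}-Y'_{T-s}\|^2+2\epsilon T\big).\tag{7}$$

Let $\Gamma_\epsilon$ be the diffeomorphism taking $Y^\epsilon_{T-s}$ to $Y_0^\epsilon$. By (7), these maps are uniformly Lipschitz and converge uniformly to a Lipschitz map $\Gamma$. Also by (7), every unsmoothed solution satisfies $Y_0=\Gamma(Y_{T-s})$.

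A change of variables in (6) gives

$$0\le(M_T^\epsilon\circ\Gamma_\epsilon)\det\nabla\Gamma_\epsilon\le M_s^\epsilon.$$

Jacobian determinants of uniformly Lipschitz, uniformly convergent maps converge weakly to the determinant of the limit (Evans, 2010, §8.2.4). Hence $0\le(M_T\circ\Gamma)\det\nabla\Gamma\le M_s$ almost everywhere. The area formula now gives

$$\mathbb E\big[H_T(Y_0)\mathbf 1\{Y_{T-s}\in A\}\big]\le\int_{\Gamma(A)}M_T\le\int_A(M_T\circ\Gamma)\det\nabla\Gamma\le\int_AM_s.\qquad\blacksquare$$

### A.2 Proof of Theorem 2, Section 3

Let $s>0$. Since $H_T\ge1/n$, Lemma 1 gives

$$\rho_s\le nM_s\le np_s.\tag{8}$$

Writing $1=H_T(Y_0)+(1-H_T(Y_0))$, it also gives $\rho_s(A)\le p_s(A)+1-\bar H_T$ for every Borel set $A$.

By (8) and Fubini's theorem, the path spends zero time at points where $\phi$ is not differentiable. So (2) holds with the field $v$ even when $\lambda=0$. Since $M_sv_s=\sum_ia_i\nabla q_{i,s}$ with $0\le a_i\le1$,

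$$\int\|v_s\|\,d\rho_s\le n\sum_i\int\|\nabla q_{i,s}\|\le n\sqrt{d/s}.$$

The right side is integrable at $s=0$. The drift in (2) is therefore absolutely integrable almost surely, and $Y_T$ exists. As $s\to0$, the laws $\rho_s$ and $p_s$ converge weakly to $\rho_0$ and $p_0$. Both inequalities are preserved under weak limits. $\blacksquare$

### A.3 Proof of Lemma 3, Section 3

Under $\mathbb P$ we identify $Y_t$ with $X_{T-t}$. Then $h_{i,T-t}(Y_t)=\mathbb P(I=i\mid Y_r,\ r\le t)$ is a martingale with differential $\nabla h_i\cdot dB_t$. For the smoothed function $\Psi^\epsilon$, Itô's formula gives

$$d\log K_t^\epsilon=\theta^\epsilon_t\cdot dB_t-\frac12\|\theta_t^\epsilon\|^2dt+\frac1{2K^\epsilon_t}\sum_{i,j}\partial_{ij}\Psi^\epsilon\;\nabla h_i\cdot\nabla h_j\,dt.$$

The last term is nonnegative, so $\log(K^\epsilon_t/Z_t^\epsilon)$ is nondecreasing.

On each interval $[0,t]$ with $t<T$, the integrands $\theta^\epsilon$ are uniformly bounded and converge to $\theta$ almost everywhere. Hence $Z_t^\epsilon\to Z_t$ in probability, while $K_t^\epsilon\to K_t$ uniformly. The continuous process $\Lambda_t=\log(K_t/(K_0Z_t))$ is therefore nondecreasing. For $r\le t$, it follows that $Z_t/Z_r\le K_t/K_r\le n$. $\blacksquare$

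### A.4 Proof of Theorem 4 and Corollary 5, Section 3

The martingale $Z$ is bounded by $n$, so it has a limit $Z_T$ and $d\mathbb Q/d\mathbb P=Z_T$. By data processing, the first claim follows from

$$\mathbb E_{\mathbb P}f(Z_T)\le\mathbb Ef(nU^{n-1}).\tag{9}$$

By uniform approximation we may assume that $f$ is smooth. For $y\in[0,1]$, let $F(y)=\int_0^1f(nyu^{n-1})\,du$. Jensen's inequality gives $F(y)\ge f(y)$. Moreover,

$$F(y)+(n-1)yF'(y)=\int_0^1\frac d{du}\big[uf(nyu^{n-1})\big]\,du=f(ny).$$

The affine function $z\mapsto F(y)+(z-y)F'(y)$ thus dominates $f$ at both ends of $[y,ny]$. By convexity, it dominates $f$ on the whole interval.

Put $y_t=\min_{r\le t}Z_r$. By (5), $Z_t\in[y_t,ny_t]$, so

$$f(Z_t)\le F(y_t)+(Z_t-y_t)F'(y_t).$$

The right side has differential $F'(y_t)\,dZ_t+(Z_t-y_t)F''(y_t)\,dy_t$. The second term vanishes, because $y$ decreases only when $Z=y$. The right side is therefore a bounded martingale started at $F(1)$. Taking expectations and letting $t\to T$ proves (9).

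Now let $u=p_s(A)$ and $c=nu^{n-1}$, and apply (9) to $f(z)=(c-z)_+$:

$$cu-\rho_s(A)\le\mathbb E_{\mathbb P}(c-Z_T)_+\le\int_0^u(c-nx^{n-1})\,dx=cu-u^n.$$

Thus $\rho_s(A)\ge u^n$. Applying this to the complement of $A$ completes the proof of Theorem 4.

The first two bounds of Corollary 5 follow by taking $f(z)=z\log z$ and by maximizing $u-u^n$. Next, take $f(z)=-\log(z+\eta)$ in (9) and let $\eta\downarrow0$. Together with Jensen's inequality, this gives, for $s>0$,

$$\frac12\int_s^T\!\!\int\|\nabla\log H_r\|^2\,dp_r\,dr=-\mathbb E_{\mathbb P}\log Z_{T-s}\le n-1-\log n.$$

The exact sampler has marginals $p_r$ for every $\lambda$. By Girsanov's theorem, the KL divergence of its path law from that of the routed sampler is $c_\lambda$ times the left side. Data processing proves the last bound for $s>0$, and lower semicontinuity extends it to $s=0$. This bound gives $p_0\ll\rho_0$, while Theorem 2 gives $\rho_0\ll p_0$. $\blacksquare$

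### A.5 Proof of Proposition 7, Section 3

Let $\hat v$ be the learned routed field. Girsanov's theorem gives

$$\mathrm{KL}(\rho_s\|\hat\rho_s)\le\frac{c_\lambda}2\int_s^T\!\!\int\|\hat v_r-v_r\|^2\,d\rho_r\,dr.$$

For (i), Jensen's inequality bounds the integrand by $\sum_iw_i\|\hat v_{i,r}-\nabla\log q_{i,r}\|^2$. By (8), $w_i\rho_r\le na_iq_{i,r}\le nq_{i,r}$, and the claim follows.

For (ii), let $i^*$ be the expert selected by the exact router. Then

$$\|\hat v-v\|^2\le2\|\hat v_{\hat\imath}-\nabla\log q_{\hat\imath}\|^2+2\|\nabla\log(q_{\hat\imath}/q_{i^*})\|^2.$$

By (8), $\rho\le Nq_{i^*}\le Ne^\eta q_{\hat\imath}$. The first squared norm therefore integrates to at most $Ne^\eta\varepsilon^2$. With $\ell_{ij}=\log(q_i/q_j)$, the second integrates to at most

$$N\sum_j\sum_{i\ne j}\int_s^T\!\!\int q_j\,\mathbf 1\{-\eta\le\ell_{ij}\le0\}\,\|\nabla\ell_{ij}\|^2\,dx\,dr.\tag{10}$$

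The reverse SDE of expert $j$ has marginals $q_j/\pi_j$, and along it

$$d\ell_{ij}=\nabla\ell_{ij}\cdot dB-\tfrac12\|\nabla\ell_{ij}\|^2dt.$$

In the time scale of its quadratic variation, $\ell_{ij}$ is a Brownian motion with drift $-1/2$. Such a process spends expected time at most $2\eta$ in any interval of length $\eta$. Each double integral in (10) is thus at most $2\eta\pi_j$, and (10) is at most $2N^2\eta$. $\blacksquare$

### A.6 Proof of Theorem 8, Section 4

The function $\psi$ is convex and Lipschitz on $[0,1]$, smooth on $(0,1]$, and minimized at $\psi(1)=1/n$. It satisfies

$$\max\{1-z,1/n\}\le\psi(z)\le1-(1-1/n)z,$$

with equality on the right when $\beta=1$. Integrating gives $n\le\int_0^1\psi^{-2}\le2n-1$, with equality on the left when $\beta=1$. This proves the statements about $\gamma$.

We work under $\mathbb P$. Put $u=1-j/J$. Choose $c$ with $2/r_j^2<c<2/r_{j+1}^2$, and set $\bar\tau=c\log D$ and $\bar t=T-1/\bar\tau$. Define

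$$g_t=\mathbb P(X_0\in A\mid Y_t),\qquad G_t=\max\Big\{u,\ \max_{r\le t}g_r\Big\},\qquad z_t=g_t/G_t.$$

We first show that, in probability as $m\to\infty$,

$$\sup_{t\le\bar t}|K_t-\psi(z_t)|\to0,\qquad g_0\to u,\qquad g_{\bar t}-\mathbf 1_A(X_0)\to0.\tag{11}$$

We then replace $K_t$ by $\psi(z_t)$ in the likelihood ratio, and solve the resulting one-dimensional problem.

**Step 1: the background.** In Steps 1 and 2 we index processes by $\tau=1/(T-t)$ and condition on the true data point $\alpha^*=X_0$. By time inversion and orthogonality, the posterior weight of a data point $\alpha$ is proportional to

$$V_\alpha(\tau)=\frac1D\exp\Big(\|\alpha\|\,W^\alpha_\tau\pm\frac{\|\alpha\|^2\tau}2\Big).$$

Here the $W^\alpha$ are independent standard Brownian motions, and the sign is positive only for $\alpha=\alpha^*$.

Fix a small $\delta>0$, take $D>1/\delta$, and let $\tau_\alpha$ be the first time that $V_\alpha=\delta$. Let $\kappa_\alpha$ be the density of this time when the sign is positive. It is the inverse Gaussian first-passage density for the level $\log(\delta D)$. Hence it concentrates at $(2/\|\alpha\|^2+o(1))\log D$, and $\|\kappa_\alpha\|_\infty\to0$. For $\alpha\ne\alpha^*$, a change of measure shows that $\tau_\alpha$ has the defective density $\kappa_\alpha/(\delta D)$.

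For a set $C$ of data points, define

$$b_C(\tau)=\sum_{\alpha\in C}V_\alpha(\tau)\mathbf 1\{\tau<\tau_\alpha\},\qquad\omega_C(\tau)=\frac1D\sum_{\alpha\in C}\int_\tau^\infty\kappa_\alpha.$$

We claim that

$$\mathbb E\sup_\tau|b_C(\tau)-\omega_C(\tau)|\le8\sqrt\delta.\tag{12}$$

Removing $\alpha^*$ changes the difference by at most $2\delta$, so assume $\alpha^*\notin C$. Then $\omega_C=\mathbb Eb_C$ and

$$b_C(\tau)=\sum_{\alpha\in C}V_\alpha(\tau\wedge\tau_\alpha)-\delta\nu(\tau),\qquad\nu(\tau)=\#\{\alpha\in C:\tau_\alpha\le\tau\}.$$

The summands are independent martingales in $[0,\delta]$ with mean $1/D$, so their sum has variance at most $\delta$. By Doob's inequality, its expected maximal deviation is at most $2\sqrt\delta$.

For $\nu$, symmetrize with independent signs. Given the hitting times, the symmetrized process is a simple random walk with $\nu(\infty)$ steps, and $\mathbb E\nu(\infty)\le1/\delta$. Doob's inequality gives $\mathbb E\sup_\tau|\nu-\mathbb E\nu|\le4/\sqrt\delta$. This proves (12).

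Write $\omega$ for $\omega_C$ when $C$ is the whole data set. The function $\omega$ is nonincreasing, $\omega(0)=1$, and $\|\omega'\|_\infty\to0$. Every shard $C$ has $\omega_C=\omega/N$. By the choice of $c$, we have $\omega\ge\omega_A=u-o(1)$ uniformly on $[0,\bar\tau]$.

**Step 2: the candidates.** Let $\mathcal C=\{\alpha\ne\alpha^*:\tau_\alpha<\infty\}$, so that $\mathbb E|\mathcal C|\le1/\delta$. Given the hitting times, the processes $V_\alpha(\tau_\alpha+\cdot)$ are independent geometric Brownian motions whose laws do not depend on $D$. They tend to zero for $\alpha\in\mathcal C$ and to infinity for $\alpha=\alpha^*$. Hence there is a constant $\ell$, independent of $D$, such that with probability at least $1-\delta$,

$$\sum_{\alpha\in\mathcal C}\ \sup_{\tau\ge\tau_\alpha+\ell}V_\alpha(\tau)\le\delta,\qquad\inf_{\tau\ge\tau_{\alpha^*}+\ell}V_{\alpha^*}(\tau)\ge\frac1\delta\Big(1+\sum_{\alpha\in\mathcal C}\sup_\tau V_\alpha(\tau)\Big).\tag{13}$$

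The following also hold with probability $1-o(1)$:

- All finite hitting times exceed $1/T$ and are more than $\ell$ apart.
- No point of $A$ has $\tau_\alpha\le\bar\tau$.
- If $\alpha^*\notin A$, then $\tau_{\alpha^*}+\ell\le\bar\tau$.

The first fails with probability at most $(1+1/\delta)^2(2\ell+1/T)\max_\alpha\|\kappa_\alpha\|_\infty$, by a union bound. The other two follow from the concentration of $\kappa_\alpha$, the choice of $c$, and a union bound over $A$.

By (12) and Markov's inequality, outside probability $8(N+1)\delta^{1/4}$ we also have $\sup_\tau|b_C-\omega_C|\le\delta^{1/4}$ for $C=A$ and for every shard $C$. We work on the intersection of all these events. Below, $\approx$ means equality up to $O(\delta^{1/4})+o(1)$, uniformly in $\tau\in[1/T,\bar\tau]$. The implied constant depends only on $N$ and $u$.

Suppose first that $\tau<\tau_{\alpha^*}+\ell$. At most one point satisfies $\tau_\alpha\le\tau<\tau_\alpha+\ell$. Call it the candidate and let $V$ be its weight, with $V=0$ if there is none. By (13), the other points that have already reached $\delta$ have total weight at most $\delta$. Each shard therefore has weight $\approx\omega/N$, plus $V$ if it contains the candidate. By the symmetry of $\Psi$,

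$$K\approx\psi\Big(\frac\omega{\omega+V}\Big),\qquad g\approx\frac u{\omega+V}.\tag{14}$$

We claim that $G\approx u/\omega$. The upper bound follows from (14), because $\omega\le1$ is nonincreasing. The lower bound is immediate if there is no candidate. If there is a candidate $\alpha$, apply (14) at time $\tau_\alpha$, when $V=\delta$, and use $\omega(\tau_\alpha)-\omega(\tau)\le\ell\|\omega'\|_\infty=o(1)$. It follows that $z\approx\omega/(\omega+V)$, and so $K\approx\psi(z)$.

Suppose next that $\tau\ge\tau_{\alpha^*}+\ell$. Then $\alpha^*\notin A$, and by (13) its posterior probability is $1-O(\delta)$. Thus $K\approx1$ and $z\le g/u\approx0$. Since $\psi(0)=1$, we again have $K\approx\psi(z)$.

At $\tau=1/T$, equation (14) gives $g\approx u$. At $\tau=\bar\tau$, we have $g\approx0$ whenever $\alpha^*\notin A$. Without the conditioning on $\alpha^*$, the posterior satisfies

$$\mathbb E|g-\mathbf 1_A(X_0)|=2\,\mathbb E[g\,\mathbf 1\{X_0\notin A\}].$$

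Letting $m\to\infty$ and then $\delta\to0$ proves (11).

**Step 3: comparison of likelihood ratios.** We return to the time variable $t\in[0,\bar t]$. By Lemma 3, $dK=\sigma\cdot dB+dL$, where $\sigma=K\theta$ and $dL=K\,d\Lambda\ge0$.

Put $\tilde K=\psi(z)$. The martingale $g$ is positive, and $G$ increases only when $z=1$. Itô's formula gives $d\tilde K=\tilde\sigma\cdot dB+d\tilde L$, where

$$\tilde\sigma\cdot dB=\frac{\psi'(z)}G\,dg,\qquad d\tilde L=\frac{\psi''(z)}{2G^2}\,d\langle g\rangle-\psi'(1)\frac{dG}G\ge0.$$

Let $\tilde Z$ be the stochastic exponential of $\int\tilde\theta\cdot dB$, with $\tilde\theta=\tilde\sigma/\tilde K$. Then

$$\tilde Z_t=\frac{\tilde K_t}{\tilde K_0}\exp\Big(-\int_0^t\frac{d\tilde L}{\tilde K}\Big)\le n.$$

Since $0\le K\le1$, the conditional expectation of $L_{\bar t}-L_t$ at time $t$ is at most one. Hence

$$\mathbb EL_{\bar t}^2=2\,\mathbb E\int_0^{\bar t}(L_{\bar t}-L_t)\,dL_t\le2,$$

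and the same holds for $\tilde L$. Itô's formula for $K^2$ also gives $\mathbb E\int_0^{\bar t}\|\sigma\|^2dt\le1$.

Let $\Delta=\sup_{t\le\bar t}|K_t-\tilde K_t|\le1$. Itô's formula for $(K-\tilde K)^2$, followed by Cauchy–Schwarz and (11), yields

$$\mathbb E\int_0^{\bar t}\|\sigma-\tilde\sigma\|^2dt\le\mathbb E\Delta^2+2\,\mathbb E\big[\Delta(L_{\bar t}+\tilde L_{\bar t})\big]\to0.$$

Since $\|\theta-\tilde\theta\|\le n\|\sigma-\tilde\sigma\|+n^2\Delta\|\sigma\|$, we get $\int\|\theta-\tilde\theta\|^2dt\to0$ in probability. The integral $\int\|\theta\|^2dt$ is bounded in probability, so $\log Z_{\bar t}-\log\tilde Z_{\bar t}\to0$ in probability. Both likelihood ratios are at most $n$, and therefore

$$\mathbb E|Z_{\bar t}-\tilde Z_{\bar t}|\to0.\tag{15}$$

**Step 4: the limiting probability.** Let

$$\Theta(z)=\int_0^z\psi^{-2},\qquad F_t=G_t^\gamma\,\frac{\Theta(z_t)}{\Theta(1)}\in[0,1].$$

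In Itô's formula for $\tilde ZF$, the coefficient of $d\langle g\rangle$ is a multiple of $\frac12\Theta''+\Theta'\psi'/\psi$, which is zero. The coefficient of $dG$ is a multiple of $\gamma\Theta(1)-\Theta'(1)$, which is zero by the definition of $\gamma$. So $\tilde ZF$ is a bounded martingale.

By (11), $F_0\to u^\gamma$ and $F_{\bar t}-\mathbf 1_A(X_0)\to0$ in probability. Using $Z_T\le n$ and (15), we conclude that

$$\rho_0(A)=\mathbb E[Z_T\mathbf 1_A(X_0)]=\mathbb E[Z_{\bar t}F_{\bar t}]+o(1)=\mathbb E[\tilde Z_{\bar t}F_{\bar t}]+o(1)=u^\gamma+o(1).\qquad\blacksquare$$

### A.7 Proof of Theorem 9, Section 4

**Part (i).** Here $h_{i,s}(x)\propto e^{x_i/s}$. At every noise level, the active set is therefore $S$ on the open cone

$$C_S=\Big\{x:\min_{i\in S}x_i>\max_{j\notin S}x_j\Big\}.$$

These cones partition $\mathbb R^N$ up to a null set. On $C_S$ we have $M_s=q_{S,s}:=\sum_{i\in S}q_{i,s}$, and the routed ODE is the exact probability flow of this submixture. Let $\Phi_S$ be that flow from level $T$ to level $s$. It is a diffeomorphism that transports $q_{S,T}$ to $q_{S,s}$.

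Along this flow, for $i\in S$ and $j\notin S$,

$$\frac d{dt}(x_i-x_j)=\frac{w_i-(x_i-x_j)}{2(T-t)},\qquad w_i>0.$$

A positive difference thus stays positive, and a path started in $C_S$ never leaves it. The set $A_s=\bigcup_S\Phi_S(C_S)$ is therefore a disjoint union with $\rho_s(A_s)=1$, and

$$\int_{A_s}M_s=\sum_S\int_{\Phi_S(C_S)}q_{S,s}=\sum_S\int_{C_S}q_{S,T}=\bar H_T.$$

It follows that $\bar H_T\le p_s(A_s)\le\bar H_T+1-\bar H_s$. As $s\to0$, the posterior $h_s(X_s)$ concentrates on $I$, so $\bar H_s\to1$. As $T\to\infty$, we have $X_T/T\to0$ in probability. The posterior then tends to the uniform vector, so $\bar H_T\to k/N$.

**Part (ii).** Fix $r\in(0,T)$ and work under $\mathbb P$. The bounded variable $Z_{T-r}$ is a function of $(X_{s'})_{s'\ge r}$. By permutation symmetry, $\mathbb E[Z_{T-r}\mid I]=1$.

Given $I$, this path depends on $X_s$ only through $X_r$, for $s<r$. The Gaussian vectors $X_s$ and $X_r$ have coordinatewise correlation $\sqrt{s/r}$. As $s\to0$, the conditional joint law of $X_s$ and $Z_{T-r}$ is thus within $o(1)$ of the product of its marginals in total variation. Uniformly over Borel sets $A$,

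$$|\rho_s(A)-p_s(A)|=\big|\mathbb E[(Z_T-1)\mathbf 1_A(X_s)]\big|\le\mathbb E|Z_T-Z_{T-r}|+o(1).$$

Letting $s\to0$ and then $r\to0$ completes the proof. $\blacksquare$
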